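# How far can complete enumeration be improved for the optimal statistical median?

Claude

*Autonomous unpublished manuscript*

**Abstract** Given $K$ arrays in $\mathbf R^T$, we seek a convex combination with the largest median. Complete enumeration finds one by solving about $2^T$ linear programs. We show that an algorithm running in time $(2-\varepsilon)^T$, times a polynomial in the input length, would beat exhaustive search exponentially for satisfiability of circuits with $n$ inputs and $o(n^2/\log n)$ gates. It would therefore give nearly quadratic circuit lower bounds for $\mathrm E^{\mathrm{NP}}$. Even if it worked only for 0–1 arrays, it would refute the hyperclique hypothesis. Without any hypothesis, we construct $2^{o(T)}$ arrays with 0–1 entries for which every linear extended formulation of the concave envelope of the median has $2^{T-o(T)}$ inequalities. On a perturbation of these arrays, the branch&bound algorithm of Benati and Rizzi visits $2^{T-o(T)}$ nodes. In all our constructions $K$ is superpolynomial in $T$.

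**Keywords** Median and quantile optimization · Exact exponential algorithms · Circuit satisfiability · Extended formulations · Branch&bound algorithms

## 1 Introduction

Let $r^1,\dots,r^K\in\mathbf R^T$ be the returns of $K$ assets over $T$ periods. The Optimal Median Problem asks for portfolio weights $\lambda$ maximizing the median of $\sum_j\lambda_jr^j$. Replacing the median by an $\alpha$-quantile gives Value-at-Risk optimization [3].

Benati and Rizzi [4] proved that the problem is APX-hard, and solved it by implicitly enumerating the periods in which the return reaches the median. They found that $T$, much more than $K$, limits the computation, and that the median is the hardest quantile in practice. Complete enumeration examines about $2^{H(\alpha)T}$ sets of periods, where $H$ is the binary entropy, which peaks at $H(1/2)=1$. We ask whether better bounds, or a different method, can lower this exponent.

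The hardness results in [4], and those for the related covering programs with violations [16,19], do not answer this question. One would traditionally appeal to the Strong Exponential Time Hypothesis. However, subexponential algorithms have recently been reported for $k$-SAT (see [15]) and for Set Cover with sets of bounded size [12]. We therefore start from problems to which, as far as we know, these algorithms do not extend, and we also prove unconditional bounds.

The closest reductions that we know concern integer programs with few constraints [11,18]. They use integer variables freely, whereas here the verification must be done by continuous variables and $o(T)$ rows. On the polyhedral side, exponential lower bounds are known for the correlation polytope [8,10]. Kwan, Sauermann and Zhao [13] found polytopes of small dimension whose extension complexity is almost the trivial upper bound. We obtain such a bound for the median, measured in the number of periods.

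Section 2 states the problem and proves a counting lemma used in all the constructions.

In Sect. 3 we reduce satisfiability of a circuit with $n$ inputs and size $s$ to an instance with integer entries and only
$$T\le n/H(\alpha)+O\big(\sqrt{s\log s}\big)$$
periods, in time $2^{O(\sqrt{s\log s})}$. Hence, among algorithms that are polynomial in the input length, the exponent of enumeration is optimal unless exhaustive search can be beaten exponentially on circuits of size $o(n^2/\log n)$. This assumption is stronger than the corresponding one for all circuits of polynomial size. Its failure would imply nearly quadratic circuit lower bounds for $\mathrm E^{\mathrm{NP}}$, which to our knowledge are open. By comparison, [9] derives a superlinear bound from a subexponential algorithm for 3-SAT.

In Sect. 4 we obtain the same exponent for 0–1 arrays under the hyperclique hypothesis.

In Sect. 5 we prove it unconditionally for linear extended formulations, and for branch&bound methods whose relaxations come from a library fixed before a linear term of the objective is known. We deduce the same bound for the algorithm of [4].

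The constructions of Sects. 3 and 5 have $K=2^{o(T)}$ in the stated applications. That of Sect. 4 has $K\le 2^{\delta T}$ for an arbitrarily small $\delta>0$. We do not determine the exponent when $K$ is polynomial in $T$.

## 2 Quantile optimization and complete enumeration

Fix a rational $\alpha\in(0,1)$ and let $H=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$. Logarithms are binary, and implicit constants may depend on $\alpha$. Let $R$ be the matrix with columns $r^1,\dots,r^K$, and let $\Delta=\{\lambda\ge0:\sum_j\lambda_j=1\}$.

**Definition 1** For $z\in\mathbf R^T$, let $Q(z)$ be its $\lceil\alpha T\rceil$-th smallest entry. Put $\operatorname{opt}(R)=\max_{\lambda\in\Delta}Q(R\lambda)$.

For $\alpha=1/2$ and odd $T$, this is the Optimal Median Problem. In general, $Q(z)\ge t$ if and only if at least $h=\lfloor(1-\alpha)T\rfloor+1$ entries of $z$ are at least $t$. Thus
$$\operatorname{opt}(R)=\max_{|S|=h}\ \max\{t:\ \lambda\in\Delta,\ (R\lambda)_i\ge t\text{ for }i\in S\}.\tag{1}$$
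In formulation **P2** of [4], the set $S$ is described by binary variables $y_i$. Enumerating $S$ takes time $2^{HT}L^{O(1)}$, where $L$ is the input length.

**Definition 2** A deterministic algorithm *beats enumeration* if it computes $\operatorname{opt}(R)$ in time $O(2^{(1-\varepsilon)HT}L^C)$ for some constants $0<\varepsilon<1$ and $C\ge1$.

We encode choices by sets of fixed cardinality, as in [7]. For $w\ge2$, a *word* is an integer in $[0,2^w)$. Let $b$ be the least integer such that $\binom b\ell\ge2^w$, where $\ell=\lceil(1-\alpha)b\rceil$. By Stirling's formula,
$$w\le b\le w/H+O(\log w).$$
Assign to the words $a$ distinct *patterns* $\pi(a)\in\{0,1\}^b$, each with $\ell$ ones.

Our matrices have three kinds of rows.

- The *selector rows* consist of $p\ge1$ blocks of $b$ rows and $\nu\ell$ reserve rows, where $\nu\in\{0,1\}$. Their entries are 0 or 1, and every column has the same number $\kappa>0$ of ones in them.
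- There are $g\ge1$ *control rows*, with arbitrary entries.
- The remaining rows are zero.

Set
$$m=\ell(p+\nu)/\kappa,\qquad h=\ell(p+\nu)+g,\qquad T=\lceil h/(1-\alpha)\rceil-1.$$
Then $h=\lfloor(1-\alpha)T\rfloor+1$, as required, and $T$ is odd when $\alpha=1/2$. The selector and control rows number $T_0=h+p(b-\ell)$. Since $(1-\alpha)(b-\ell)\le\alpha\ell$, we have $(1-\alpha)T_0<h$. So $T_0\le T$, and zero rows can fill the rest. Finally,
$$pw\le T\le pw/H+O(p\log w+\nu w+g).\tag{2}$$

**Lemma 1** *For such a matrix, let $\lambda\in\Delta$ and $x=m\lambda$. Then $Q(R\lambda)\le1/m$. Equality holds if and only if every control entry of $Rx$ is at least 1 and every selector entry is 0 or 1.*

*Proof* The selector entries of $Rx$ are nonnegative and sum to $\kappa m=h-g$. Therefore at most $h-g$ of them reach 1, and exactly $h-g$ do so if and only if all are 0 or 1. The stated conditions are thus equivalent to $Q(Rx)\ge1$. When they hold, at most $g<h$ entries exceed 1, so $Q(Rx)=1$. □

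We will also use the fact that a convex combination of patterns is a 0–1 vector only if all the patterns with positive weight coincide.

## 3 A lower bound from circuit satisfiability

The selector rows will choose the input of a circuit. They use almost all the rows available, so each control row must check many gates. We pass through a model of computation that moves a whole word at a time.

### 3.1 Table programs

**Definition 3** A *table program* is an acyclic directed multigraph on a node set $V$, with in-degrees at most 4. Its arcs are called *wires*. It has $p$ designated *sources*, where $1\le p<|V|$. A source has no incoming wires, and its state is a word. The state of any other node is a tuple with one word $\omega_e$ for each incoming wire $e$.

Every node $v$ has a set $\Sigma_v$ of allowed states. Every wire $e$ from $u$ to $v$ has a table $\varphi_e$ mapping the states of $u$ to words. An *accepting run* is a choice of states $\sigma_v\in\Sigma_v$ such that $\omega_e(\sigma_v)=\varphi_e(\sigma_u)$ for every wire.

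*The reduction* Take a column $(v,\sigma)$ for each $v\in V$ and $\sigma\in\Sigma_v$. Use one block for each source, and let $\nu=1$. If $u$ is a source, column $(u,a)$ has pattern $\pi(a)$ in block $u$. Every other column has ones in the $\ell$ reserve rows. All remaining selector entries are zero. Thus $\kappa=\ell$ and $m=p+1$.

Put $D_v=1$ for sources and $D_v=|V|-p$ for the other nodes. For a function $\psi$ on $\Sigma_v$, define the linear form
$$E_v[\psi]=D_v\sum_{\sigma\in\Sigma_v}\psi(\sigma)x_{v\sigma}.$$
Fix a source $u_0$. The control rows are the coefficient vectors of the forms
$$E_v[1]\qquad\text{for }v\in V,\tag{3}$$
$$E_{u_0}[1]\pm\big(E_u[\varphi_e^{\,j}]-E_v[\omega_e^{\,j}]\big)\qquad\text{for each wire $e$ from $u$ to $v$ and }j=1,2.\tag{4}$$
The superscript $j$ is a power. There are at most $17|V|$ control rows, and their entries are integers of absolute value at most $1+|V|4^w$.

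*Example 1* Let $\alpha=1/2$ and $w=2$, so that $b=4$ and $\ell=2$. A source that mixes the patterns $(1,1,0,0)$ and $(1,0,1,0)$ brings only one row to the value 1, instead of two. Now suppose a wire carries the word 2. The receiving node can match its first moment by mixing the words 1 and 3 equally, but then its second moment is 5 instead of 4.

**Lemma 2** *For an accepting run $(\sigma_v)$, put $x_{v\sigma_v}=1/D_v$ and set all other coordinates to zero. Then $\lambda=x/m$ belongs to $\Delta$, and $Q(R\lambda)=1/m$.*

*Proof* The coordinates of $x$ sum to $p+1$. Each block of $Rx$ is a pattern, and all reserve and control entries equal 1. Apply Lemma 1. □

**Lemma 3** *Every $\lambda\in\Delta$ with $Q(R\lambda)=1/m$ arises from an accepting run as in Lemma 2.*

*Proof* Let $x=m\lambda$. By Lemma 1, $E_v[1]\ge1$ for every $v$. On the other hand,
$$\sum_vE_v[1]/D_v=p+1=\sum_v1/D_v.$$
Hence $E_v[1]=1$, and $E_v$ is the expectation under a probability distribution on $\Sigma_v$. The rows (4) now give
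$$E_v[\omega_e]=E_u[\varphi_e],\qquad E_v[\omega_e^2]=E_u[\varphi_e^2].\tag{5}$$

The block of a source is a convex combination of distinct patterns, and it is a 0–1 vector. So the distribution at each source is concentrated on one state.

Proceed in topological order. Suppose that the distribution at each predecessor $u$ of $v$ is concentrated on a state $\sigma_u$. By (5), each incoming word $\omega_e$ has mean $\varphi_e(\sigma_u)$ and variance zero. The distribution at $v$ is therefore concentrated on the tuple of these words, which must belong to $\Sigma_v$. □

### 3.2 From circuits to table programs

Gates compute arbitrary Boolean functions of at most two bits. The size $s\ge4$ of a circuit counts both inputs and gates. The next lemma is a version of time-forward processing from external memory algorithms [1,6]. We prove the form that we need.

**Lemma 4** *Given a circuit with $n\ge1$ inputs and size $s$, and an integer $2\le w\le s$, one can construct in time $2^{O(w)}s^{O(1)}$ a table program with $\lceil n/w\rceil$ sources and $O((s\log s)/w)$ nodes. Its accepting runs are in bijection with the satisfying assignments of the circuit.*

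*Proof* Insert identity gates so that all out-degrees are at most 2 and the output is a gate. Add fewer than $w$ dummy inputs to make the number of inputs divisible by $w$. Order the vertices topologically, with the inputs first. Append isolated vertices until the total $s'=O(s)$ is $w$ times a power of two.

Order the arcs of the circuit by their heads, breaking ties in a fixed way. For a set $X$ of arcs, list their values in this order and cut the list into *pieces* of $w$ bits, padding the last with zeros. Call $X$ *stored* if each piece is a function of the state of one node already constructed.

Suppose that $Z$ is the union of at most two disjoint sets, each a consecutive part of a stored set. A piece of $Z$ takes at most $w$ consecutive arcs from each of them, so it is determined by at most four stored pieces. Thus $Z$ can be stored by adding $\lceil|Z|/w\rceil$ nodes. Call this operation a *merge*.

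For an interval $J$ of vertices, let $\mathrm{In}(J)$ and $\mathrm{Out}(J)$ be the sets of arcs entering and leaving $J$. Each has at most $2|J|$ elements. We describe a recursive procedure that stores $\mathrm{Out}(J)$ once $\mathrm{In}(J)$ is stored. It starts with the whole vertex set, for which $\mathrm{In}(J)$ is empty.

Suppose first that $|J|=w$. If $J$ consists of inputs, create a source whose word gives their values, and allow only the value zero for dummy inputs. Otherwise create a node that reads the at most two pieces of $\mathrm{In}(J)$. In either case the state determines all the values in $J$, so $\mathrm{Out}(J)$ is stored. If $J$ contains the output gate, allow only the states that give it the value 1. No other states are forbidden.

If $|J|>w$, split $J$ into consecutive halves $J_1,J_2$ and proceed as follows.

1. Store $\mathrm{In}(J_1)$, which is an initial part of $\mathrm{In}(J)$. Process $J_1$.
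2. Store $\mathrm{In}(J_2)$, which is the union of a final part of $\mathrm{In}(J)$ and an initial part of $\mathrm{Out}(J_1)$. Process $J_2$.
3. Store $\mathrm{Out}(J)$, which is the union of a final part of $\mathrm{Out}(J_1)$ and $\mathrm{Out}(J_2)$.

These three merges use at most $6|J|/w$ nodes. Each of the $O(\log s)$ levels of the recursion therefore uses $O(s'/w)$ nodes. Every table has at most $2^{4w}$ entries, each computable in polynomial time. The source states determine all other states, and these are allowed exactly when the circuit accepts. □

**Theorem 5** *Given a circuit with $n$ inputs and size $s$, one can construct in time $2^{O(\sqrt{s\log s})}$ an integer $m$ and an integer matrix $R$ with*
$$T\le n/H+O\big(\sqrt{s\log s}\big)$$
*rows, such that $\operatorname{opt}(R)\le1/m$. The points $\lambda\in\Delta$ with $Q(R\lambda)=1/m$ are in bijection with the satisfying assignments.*

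*Proof* Apply Lemma 4 with $w=\lceil\sqrt{s\log s}\,\rceil$, and then the reduction of Sect. 3.1. We have $|V|=O(w)$, $g=O(w)$, $p\log w=O(w)$ and $pw\le n+w$, so (2) gives the bound on $T$. There are at most $|V|2^{4w}$ columns, with entries of $O(w)$ bits. The remaining claims follow from Lemmas 1–3. □

### 3.3 Consequences

We use the following sharpening of a theorem of Williams [17], specialized to circuits of a given size. The class $\mathrm E^{\mathrm{NP}}$ consists of the languages decidable in time $2^{O(n)}$ with an NP oracle.

**Theorem 6** (Ben-Sasson and Viola [5]) *Let $s(n)=n^2/\log^2n$. Suppose that satisfiability of a conjunction of three circuits on $n'=n+O(\log n)$ inputs, each of size at most $s(n')$, is decidable in time $2^n/n^{\omega(1)}$. Then some language in $\mathrm E^{\mathrm{NP}}$ requires circuits of size greater than $s(n)$ for infinitely many $n$.*

**Corollary 7** *Suppose that, for some fixed $\alpha$, an algorithm beats enumeration with constant $\varepsilon$. Then satisfiability of circuits of size $o(n^2/\log n)$ is decidable in time $2^{(1-\varepsilon+o(1))n}$, and $\mathrm E^{\mathrm{NP}}$ does not have circuits of size $n^2/\log^2n$.*

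*Proof* For these circuits, Theorem 5 takes time $2^{o(n)}$ and gives $HT\le n+o(n)$ and $L=2^{o(n)}$. The second claim follows from the first and Theorem 6. □

## 4 Arrays with entries 0 and 1

Let $d\ge2$, and let $k\ge2d$ be a multiple of $d$. Consider a $d$-uniform hypergraph $G$ with $k$ parts, each a copy of the set of words, and with at least one edge. Every edge meets $d$ different parts, which form its *type*. A *clique* is a choice $a=(a_1,\dots,a_k)$ of one vertex from each part such that all its $d$-subsets are edges.

*The reduction* Take one column for each edge, one block for each part, and $\nu=0$. If an edge contains vertex $a_i$ of part $i$, its column has pattern $\pi(a_i)$ in block $i$. Its other blocks are zero. Thus $\kappa=d\ell$ and $m=k/d$.

Let $D=\binom{k-1}{d-1}$. Partition the $\binom kd=mD$ types into $m\ge2$ *cells* of $D$ types each. Fix a spanning tree on the types in which adjacent types belong to different cells. Each control row is the indicator of the columns whose type lies in a given set. We use the following sets:

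- every cell;
- for every ordered pair $(I,J)$ of adjacent types, the cell of $I$ with $I$ replaced by $J$.

All entries are 0 or 1, and (2) gives
$$kw\le T\le kw/H+O(k\log w+k^d).\tag{6}$$
For a clique $a$, let $\lambda^a$ be the uniform distribution on its edges.

**Lemma 8** *For $\lambda\in\Delta$ we have $Q(R\lambda)\le d/k$, with equality if and only if $\lambda=\lambda^a$ for a clique $a$.*

*Proof* Put $x=m\lambda$, and let $\mu_I$ be the total $x$-weight of type $I$. By Lemma 1, only the case of equality needs proof.

Suppose that equality holds. The $m$ cells have weight at least 1 each and total weight $m$, so each has weight 1. The row of $(I,J)$ then gives $\mu_J\ge\mu_I$, and the row of $(J,I)$ gives the reverse inequality. Hence $\mu_I=1/D$ for every $I$.

Exactly $D$ types contain part $i$, so block $i$ is a convex combination of patterns. Since it is a 0–1 vector, all edges of positive weight that meet part $i$ use the same vertex $a_i$. Every type has weight $1/D$, so $a$ is a clique and $\lambda=\lambda^a$.

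Conversely, for $x=m\lambda^a$ every block is a pattern and every control entry is 1. □

The *hyperclique hypothesis* [14] states that, for fixed $k>d\ge3$, finding $k$ vertices all of whose $d$-subsets are edges of a given $N$-vertex hypergraph requires time $N^{k-o(1)}$.

**Theorem 9** *Suppose that an algorithm beats enumeration on 0–1 matrices, with constant $\varepsilon$. Then, for every $d\ge2$ and every sufficiently large multiple $k$ of $d$, a $k$-clique in a $d$-uniform hypergraph can be detected in time $O(N^{(1-\varepsilon/2)k})$. In particular, the hyperclique hypothesis fails.*

*Proof* Take $w=\lceil\log N\rceil$ and $k$ copies of the vertex set, padded with isolated vertices. Join $d$ vertices from different copies when their originals are distinct and form an edge. For fixed $k$ and $d$, the matrix has length $N^{d+o(1)}$ at most, and (6) gives $HT\le(k+o(1))\log N$. By Lemma 8, the problem is decided in time $N^{(1-\varepsilon)k+Cd+o(1)}$. Take $k>2Cd/\varepsilon$. □

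## 5 Unconditional bounds for relaxations and branch&bound

### 5.1 Certificates of optimality

For $c\in\mathbf R^K$, let $R-c$ be obtained by subtracting $c_j$ from every entry of column $j$. We think of $c_j$ as a fee on asset $j$, possibly negative. Since
$$Q((R-c)\lambda)=Q(R\lambda)-c\cdot\lambda,$$
fees change the objective of (1) to $t-c\cdot\lambda$ and leave its constraints unchanged.

**Definition 4** A *relaxation* is a system of linear equations and inequalities in $(\lambda,t)$ and any auxiliary variables. It *contains* $(\lambda,t)$ if this point extends to a solution. Its *size* is one plus its number of inequalities.

A *certificate* for $c$ is a family of relaxations that together contain all points $(\lambda,Q(R\lambda))$ with $\lambda\in\Delta$, and on each of which $t-c\cdot\lambda\le\operatorname{opt}(R-c)$. The size of a family is the sum of the sizes of its members.

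The leaves of a completed search with linear programming bounds form a certificate, provided that branching and cutting lose no feasible point of (1). A lower bound needs some restriction, since the desired inequality is itself a certificate. We require the relaxations to belong to a *library* that may depend on $R$ but not on $c$. The choice of members may depend on $c$ in any way. For example, assigning one arbitrary relaxation to each partial assignment of the variables $y_i$ gives a library of at most $3^T$ members.

From now on, $R$ is the matrix of Sect. 4 for $d=2$, an even $k\ge6$, $w=k^2$, and the complete $k$-partite graph. Put $t^*=2/k$. By (6),
$$k=\Theta(T^{1/3}),\qquad kw\ge HT-O(T^{2/3}),\qquad K=2^{O(T^{2/3})}.\tag{7}$$
We use Yannakakis's covering argument [20], together with the unique-intersection function of Fiorini et al. [8].

For a set $B$ of vertices, define fees $c^B$ as follows. Let $\eta=1/(k^2(T+1)!)$. An edge with zero, one or two endpoints in $B$ has fee $\eta$, $\eta(1-k/2)$ or $\eta(k-1)^2$, respectively.

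**Lemma 10** *For every clique $a$ we have $c^B\cdot\lambda^a=\eta(|a\cap B|-1)^2$. Moreover, $\operatorname{opt}(R-c^B)\le t^*$.*

*Proof* An edge with $j$ endpoints in $B$ has fee $\eta\big(1-kj/2+k(k-1)\binom j2\big)$. Let $u=|a\cap B|$. Averaging over the edges of $a$ gives $\eta(1-u+u(u-1))=\eta(u-1)^2$.

Since $R\ge0$, we may add $t\ge0$ to each linear program in (1). The maximum of $t-c^B\cdot\lambda$ is attained at a vertex of one of the resulting polytopes. By Lemma 8, $t\le t^*$ there. If $t=t^*$, then $\lambda=\lambda^a$ for some $a$, and its fee is nonnegative.

Suppose that $t<t^*$. In standard form the polytope has $h+1\le T+1$ equations, with coefficients $0,\pm1$. By Cramer's rule, $t$ has denominator at most $(T+1)!$. Hence $t^*-t\ge2/(k(T+1)!)$, which exceeds $\eta k/2\ge-c^B\cdot\lambda$. □

Call a set of cliques *clean* if none of its members meets $B$ in exactly one vertex.

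**Lemma 11** *Let $\mathcal A$ be a nonempty family of sets of cliques, and let $\tau\ge\log|\mathcal A|+2k$. There is a set $B$, containing at most half of each part, such that every clean $A\in\mathcal A$ has at most $\tau^k$ members disjoint from $B$.*

*Proof* Include each vertex in $B$ independently with probability $1/2$. With probability at least $2^{-k}$, the set $B$ contains at most half of each part.

For $A\in\mathcal A$ and a part $i$, put
$$V_i(A)=\{a_i:\ a\in A,\ a_j\notin B\text{ for all }j\ne i\}.$$
This set is determined by the choices outside part $i$. So the event that $|V_i(A)|\ge\tau$ and $V_i(A)\cap B=\emptyset$ has probability at most $2^{-\tau}$. The union of these events has probability at most $k4^{-k}<2^{-k}$. Choose $B$ that avoids them and contains at most half of each part.

If $A$ is clean, every $V_i(A)$ is disjoint from $B$, and therefore has fewer than $\tau$ elements. The members of $A$ disjoint from $B$ all lie in $V_1(A)\times\dots\times V_k(A)$. □

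**Lemma 12** *Let $\mathcal L$ be a nonempty finite library, and put $\tau=\log|\mathcal L|+T+2k$. There is a set $B$ with the following property. If relaxations from $\mathcal L$ together contain all points $(\lambda^a,t^*)$, and $t-c^B\cdot\lambda\le t^*$ holds on each of them, then their total size is at least $(2^{w-1}/\tau)^k$.*

*Proof* The claimed bound is at most $2^{kw}\le2^T$, so we may discard the relaxations of size greater than $2^T$. If none remains, there is nothing to prove.

For each remaining relaxation $P$, let $A_0(P)$ be the set of cliques $a$ such that $P$ contains $(\lambda^a,t^*)$. Fix an extension to the auxiliary variables for each such point. Let $s_i(a)$ be its slack in the $i$-th inequality, and put
$$A_i(P)=\{a\in A_0(P):s_i(a)>0\}.$$
There are at most $2^T|\mathcal L|$ sets $A_i(P)$, $i\ge0$, and they do not depend on $B$. Apply Lemma 11 to them.

Suppose that $t-c^B\cdot\lambda\le t^*$ on $P$, and that $A_0(P)$ is nonempty. By Farkas' lemma and Lemma 10, there are multipliers $\mu_i\ge0$ such that
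$$\eta(|a\cap B|-1)^2=\mu_0+\sum_{i\ge1}\mu_is_i(a)\qquad\text{for all }a\in A_0(P).$$
It follows that each $A_i(P)$ with $i\ge0$ and $\mu_i>0$ is clean. It also follows that these sets cover the members of $A_0(P)$ disjoint from $B$.

At least $2^{(w-1)k}$ cliques are disjoint from $B$, and each of these clean sets covers at most $\tau^k$ of them. A relaxation contributes no more sets than its size, which proves the bound. □

**Theorem 13** *The 0–1 matrices $R$ above have $2^{O(T^{2/3})}$ columns and the following properties.*

(i) *Every linear extended formulation of the hypograph of the concave envelope of $\lambda\mapsto Q(R\lambda)$ on $\Delta$ has at least $2^{HT-O(T^{2/3})}$ inequalities.*

(ii) *For every library with at most $2^{2^{\sqrt T}}$ members, there are rational fees of $O(T\log T)$ bits each for which every certificate from the library has size at least $2^{HT-O(T^{5/6})}$.*

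*Proof* By Lemmas 8 and 10, a certificate for $c^B$ satisfies the conditions of Lemma 12. By (7), its size is at least
$$2^{HT-O(T^{2/3})-k\log(2\tau)}.$$
A formulation as in (i) is by itself a certificate for every $c$, so we can take $|\mathcal L|=1$ and $\log\tau=O(\log T)$. In (ii), $\log\tau=O(\sqrt T)$. □

Both bounds have the best possible leading exponent. The linear programs in (1) form a certificate for every $c$, of size $\binom Th\,O(K+T)=2^{HT+O(T^{2/3})}$. Balas's formulation of the convex hull of their union [2] has the same order of size.

### 5.2 The algorithm of Benati and Rizzi

The algorithm of [4, Sect. 5] uses a linear programming bound $z^l$, a surrogate bound $z^c$ and a dominance bound $z^d$. It also uses upper bounds on the weights and two rules for fixing binary variables. Some of these depend on the fees, so they need a separate check.

**Corollary 14** *Let $\alpha=1/2$. For a suitable $B$, the algorithm of [4] visits at least $2^{T-O(T^{2/3})}$ nodes on $R-c^B$, whatever its branching order and initial feasible solution.*

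*Proof* For each partial assignment of $y$, consider the program for $z^l$, the program for $z^c$ over $\{\lambda\in\Delta:\lambda_j\le1/2\text{ for all }j\}$, and, if the assignment is complete, the terminal linear program. Write $z$ for the objective variable and substitute $t=z+c\cdot\lambda$. The constraints of these programs are then independent of $c$. They form a library of at most $3^{T+1}$ relaxations, each of size $O(K+T)$. Choose $B$ by Lemma 12, and put $c=c^B$.

All fees have absolute value at most $\theta=1/(T+1)!$. Every column of $R$ has maximum 1 and, by Lemma 8, median 0. The incumbent value is at most $t^*\le1/3$. Hence no weight is fixed to zero, and every weight bound of [4, Theorem 9] is at least
$$\frac{1-\theta-t^*}{1+2\theta}\ge\frac12.$$
Our version of $z^c$ is therefore no larger than the one used by the algorithm. Also, for each nonzero row of $R$, the corresponding row of $R-c$ attains at least $1/2-\theta>t^*$ within the weight bounds.

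Let $y^a$ mark the $h$ rows where $R\lambda^a$ equals $t^*$; its other entries are zero. Consider a node consistent with $y^a$. Its relaxations contain $(\lambda^a,t^*)$, and $z^d>t^*$. So $z^d$ does not prune the node, and all three bounds are at least $t^*-c\cdot\lambda^a$.

Rule 2 sets $y_i=0$ only if row $i$ cannot exceed the incumbent value, and so only for zero rows of $R$. Rule 1 sets $y_i=1$ only if row $i$ reaches the node's upper bound for all admissible weights. These include $\lambda^a$, so then $(R\lambda^a)_i\ge t^*$. Both rules thus preserve consistency with $y^a$.

Every $y^a$ is therefore consistent with a leaf whose closure implies $t-c\cdot\lambda\le t^*$ on one of its library relaxations. By Lemma 12 and (7), these relaxations have total size at least $2^{T-O(T^{2/3})}$. Each has size $2^{O(T^{2/3})}$, and the claim follows. □

## 6 Future research

Our bounds match complete enumeration when many arrays are allowed, conditionally for general algorithms and unconditionally for the methods of Sect. 5. The main remaining question is whether enumeration can be beaten when $K$ is polynomial in $T$, as it is in applications. It would also be useful to know whether Theorem 5 holds with 0–1 entries. Finally, the function used in Lemma 10 is a square, so a matching lower bound for semidefinite relaxations will need different fees.

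## References

1. Arge, L.: The buffer tree: a technique for designing batched external data structures. Algorithmica **37**, 1–24 (2003)
2. Balas, E.: Disjunctive programming: properties of the convex hull of feasible points. Discrete Appl. Math. **89**, 3–44 (1998)
3. Benati, S., Rizzi, R.: A mixed integer linear programming formulation of the optimal mean/Value-at-Risk portfolio problem. Eur. J. Oper. Res. **176**, 423–434 (2007)
4. Benati, S., Rizzi, R.: The optimal statistical median of a convex set of arrays. J. Glob. Optim. **44**, 79–97 (2009)
5. Ben-Sasson, E., Viola, E.: Short PCPs with projection queries. Proceedings of ICALP, pp. 163–173 (2014)
6. Chiang, Y.-J., Goodrich, M.T., Grove, E.F., Tamassia, R., Vengroff, D.E., Vitter, J.S.: External-memory graph algorithms. Proceedings of SODA, pp. 139–149 (1995)
7. Cygan, M., Dell, H., Lokshtanov, D., Marx, D., Nederlof, J., Okamoto, Y., Paturi, R., Saurabh, S., Wahlström, M.: On problems as hard as CNF-SAT. ACM Trans. Algorithms **12**, article 41 (2016)
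8. Fiorini, S., Massar, S., Pokutta, S., Tiwary, H.R., de Wolf, R.: Exponential lower bounds for polytopes in combinatorial optimization. J. ACM **62**, article 17 (2015)
9. Jahanjou, H., Miles, E., Viola, E.: Local reductions. arXiv:1311.3171
10. Kaibel, V., Weltge, S.: A short proof that the extension complexity of the correlation polytope grows exponentially. Discrete Comput. Geom. **53**, 397–401 (2015)
11. Knop, D., Pilipczuk, M., Wrochna, M.: Tight complexity lower bounds for integer linear programming with few constraints. arXiv:1811.01296
12. Koana, T., Kumabe, S., Nederlof, J.: Subexponential-time algorithms for $k$-Set Cover and Hamiltonicity via containers. arXiv:2612.05927 (2026)
13. Kwan, M., Sauermann, L., Zhao, Y.: Extension complexity of low-dimensional polytopes. Trans. Am. Math. Soc. **375**, 4209–4250 (2022)
14. Lincoln, A., Vassilevska Williams, V., Williams, R.: Tight hardness for shortest cycles and paths in sparse graphs. Proceedings of SODA, pp. 1236–1252 (2018)
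15. MIT Hardness Group, Brunner, J., Demaine, E.D., Frei, F., Gomez, T., Hecher, M., Li, J., Lynch, J.: ETH is dead, long live SH. arXiv:2611.02650 (2026)
16. Qiu, F., Ahmed, S., Dey, S.S., Wolsey, L.A.: Covering linear programming with violations. INFORMS J. Comput. **26**, 531–546 (2014)
17. Williams, R.: Improving exhaustive search implies superpolynomial lower bounds. SIAM J. Comput. **42**, 1218–1244 (2013)
18. Włodarczyk, M.: Designing compact ILPs via fast witness verification. arXiv:2509.25445 (2025)
19. Xie, W., Ahmed, S.: Bicriteria approximation of chance-constrained covering problems. Oper. Res. **68**, 516–533 (2020)
20. Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. J. Comput. Syst. Sci. **43**, 441–466 (1991)
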